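# Offline Active Learning on Graphs for All Bandwidths at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes of a graph must be labeled if one query set is to support regression on low-pass filtered covariates at every bandwidth. The filtered spaces are not nested, and with a single covariate they can already span all of $\mathbb R^n$. We measure their total rotation by a *path dimension* $Q$, which is the ordinary dimension in the nested case. For $n$ nodes and $p$ covariates, the worst-case size of a query set that is representative at every bandwidth is

$$\Theta\Big(Q\big(\log^*(n/Q)+\log^2\min\{p,\,n/Q\}\big)\Big),$$

where $\log^*$ is the iterated logarithm. A deterministic polynomial-time algorithm attains this bound. The iterated logarithm is necessary even for one covariate and noiseless labels. In contrast, the two-sided guarantee of spectral sparsification costs $\Theta(Q\log^2(n/Q))$ labels.

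## 1 Introduction

In offline active learning on a network, the nodes to be labeled are fixed before any response is seen. The same nodes may then have to serve several models, for instance when sensors are installed once and record signals of different smoothness.

Wu and Yuan [17] model the response by the space $\mathbf H_\omega(X,A)$, obtained by projecting the node covariates onto the graph frequencies up to $\omega$. They call a query set informative if it identifies this space, and representative if its design matrix is far from singular. Their sampler is built for one bandwidth. In classical graph signal sampling [2] this loses nothing, because a set that works at bandwidth $\omega$ works at all smaller ones. Section 3.1 of [17] describes the spaces $\mathbf H_\omega(X,A)$ as nested too, but in general they are not. Once their dimension reaches the rank of $X$, they rotate as $\omega$ grows. We therefore ask: *how many queries are needed to be informative, or representative, at all bandwidths simultaneously?*

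For one space of dimension $r$, the barrier method of Batson, Spielman and Srivastava [4] gives $O(r)$ queries. Later work extends it to active regression [7], to lower bounds with equal weights [3], and to upper bounds governed by a trace [8, 10]. Applied to the sum of the spaces $\mathbf H_\omega(X,A)$, these results can require all $n$ nodes.

Collections of spaces are treated by universal sampling discretization [11, 12], typically under boundedness assumptions that graph eigenvectors need not satisfy. They are also treated by sampling from the largest leverage score in the collection [1, 13]. Such sampling preserves norms from above and below. We show that any method with this two-sided guarantee can be forced to use order $\log^2 n$ labels, with one covariate and bounded rotation.

Least squares needs only the lower inequality, and this changes the answer from $\log^2n$ to $\log^*n$. We divide the spectrum at $\log^*n$ resolutions. We then choose nodes so that, at any given bandwidth, each resolution spoils at most one query. A recursive construction shows that this loss cannot be avoided. With many covariates a second obstruction, of order $\log^2p$, appears. Together the two determine the worst-case budget up to a constant factor.

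## 2 Preliminaries

Consider a connected, undirected, weighted graph on the nodes $[n]=\{1,\dots,n\}$. It has adjacency matrix $A$, normalized Laplacian $\mathcal L$, and a nonzero covariate matrix $X\in\mathbb R^{n\times p}$. We write $\|\cdot\|$ for Euclidean and operator norms, and $P_V$ for the orthogonal projection onto $V$.

We put $\log x=\max\{1,\log_2x\}$, and $\log^*x$ is the least $k\ge1$ for which $k$ applications of $\log$ to $x$ give $1$. Implied constants depend only on the parameter $c$ in Definition 1.

### 2.1 Filtered covariate spaces

Let $\omega_1<\dots<\omega_T$ be the distinct eigenvalues of $\mathcal L$. Let $P_t$ project onto the eigenvectors with eigenvalue at most $\omega_t$, and put $P_0=0$. The spaces of [17] are

$$H_t=\mathbf H_{\omega_t}(X,A)=\operatorname{Span}(P_tX).$$

They satisfy $H_s=P_sH_t$ for $s\le t$. We write $\Pi_t=P_{H_t}$ and $\mathcal H=\bigcup_tH_t$.

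### 2.2 Query sets for all bandwidths

**Definition 1.** Let $0<c<1$. A nonempty set $\mathcal S\subset[n]$ is

- *informative* if no nonzero $f\in\mathcal H$ vanishes on $\mathcal S$;
- *$c$-representative* if $\frac1{|\mathcal S|}\sum_{i\in\mathcal S}f(i)^2\ge\frac cn\|f\|^2$ for all $f\in\mathcal H$;
- *$c$-balanced* if there are weights $s_i\ge0$ with $c\|f\|^2\le\sum_{i\in\mathcal S}s_if(i)^2\le\|f\|^2$ for all $f\in\mathcal H$.

The first property is Definition 1 of [17], imposed at every bandwidth. The second says that $\lambda_{\min}(\tilde X_{\mathcal S}^T\tilde X_{\mathcal S})\ge c|\mathcal S|/n$ for an orthonormal basis $\tilde X$ of each $H_t$. The third is the sparsification property sought in [17, Section 3.3], with one set of weights for all bandwidths.

## 3 Multiscale Sequential Sampling

### 3.1 Path dimension

**Definition 2.** Let $\tau_t=\|(P_t-P_{t-1})\Pi_t\|_F^2$. The *path dimension* is $\sum_t\tau_t$.

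Since $\dim H_t=\|P_{t-1}\Pi_t\|_F^2+\tau_t\le\dim H_{t-1}+\tau_t$, the path dimension is at least $\operatorname{rank}X$, with equality for nested spaces. It is at most $n$. If $G_t=X^TP_tX$ and $G_{t-1}$ is invertible, then

$$\tau_t=\operatorname{tr}(I-G_t^{-1}G_{t-1})\le\ln(\det G_t/\det G_{t-1}).\tag{1}$$

For a simple spectrum, the $\tau_t$ are the online leverage scores [9] of the graph Fourier transform of $X$, and (1) is their standard estimate.

Our upper bounds use only that the projections $P_t$ increase. If only bandwidths from $\omega_a$ upward matter, we may therefore merge the first $a$ eigenspaces. When $G_a\succeq\gamma X^TX\succ0$, the path dimension is then at most $p(1+\ln(1/\gamma))$.

From now on, $Q\le n$ is any upper bound on the path dimension, and $K=n/Q$.

**Theorem 3.1.** *Let $0\le a\le b\le T$ and $\mathcal T\subset\{a,\dots,b\}$. Let $\theta>0$ satisfy $\theta\ge\sum_{a<t\le b}\tau_t$, and put*

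$$\mathcal G=\{f-P_af:\ f\in H_t,\ \|f\|\le1,\ t\in\mathcal T\}.$$

*(i) For every $\eta>0$ there is a subspace $V$ with $\dim V\le\theta/\eta$ and $\operatorname{dist}(g,V)^2\le\eta$ for all $g\in\mathcal G$.*

*(ii) If $\mathcal G$ spans at most $d$ dimensions, there is a matrix $0\preceq M\preceq2I$ with $\operatorname{tr}M\le16\,\theta\log^2(d/\theta)$ and $gg^T\preceq M$ for all $g\in\mathcal G$.*

We call $M$ an *envelope*. The proof of (i) is the greedy argument of online principal component analysis [6]. Part (ii) is a subspace form of the Rademacher–Menshov inequality [14].

### 3.2 Partitioning the spectrum

Fix $0<\epsilon\le1/20$. Let $b_1$ be the smallest power of two that is at least $\max\{p,10^4/\epsilon^2\}$, and set

$$b_{k+1}=2^{b_k},\qquad N_k=b_k^8,\qquad\mu_k=1296\,b_k^{-5},\qquad\nu_k=6\cdot2^kQN_k\mu_k/\epsilon .$$

Because $b_k\ge2^{k-1}b_1$, these numbers satisfy

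$$\mu_k\le\epsilon^2,\qquad\sum_k\sqrt{3/b_k}\le\epsilon,\qquad\sum_k\nu_k\mu_k\le Q.\tag{2}$$

Define $\kappa(t)=\sum_{j\le t}\tau_j+t/K\le2Q$. A *level-$k$ cell* is a maximal set of indices $t\in[T]$ sharing the same value of $\lfloor N_k\kappa(t)\rfloor$. Cells are intervals, each level refines the previous one, and level $k$ has at most $3QN_k$ cells. Let $L\ge1$ be the least integer with $N_{L+1}\ge K$. Then $L\le\log^*K$, and the cells of level $L+1$ are singletons.

For a cell $J=\{a,\dots,b\}$ of level $k\le L$, let $\mathcal T$ consist of the first indices of its subcells of level $k+1$. Apply Theorem 3.1(ii) with $\theta=1/N_k$ and $d=pN_{k+1}/N_k$. Since $d/\theta\le b_{k+1}^9$, the envelope $M_J$ has trace at most $\mu_k/b_k$. We define

$$x_J(i)=b_k(M_J)_{ii},\qquad\text{so that}\qquad\sum_ix_J(i)\le\mu_k.\tag{3}$$

### 3.3 Representative node selection

Two further objects handle the coarsest scale. Both come from Theorem 3.1 with $a=0$, $b=T$, $\theta=Q$, and $\mathcal T$ the first indices of the level-1 cells.

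Part (i), with $\eta=\epsilon^4/2$, gives a subspace $V$ of dimension $r\le2Q/\epsilon^4$. Let $v_1,\dots,v_n\in\mathbb R^r$ be the rows of an orthonormal basis of $V$. Part (ii), with $d=\min\{n,3pQN_1\}$, gives an envelope $M_*$. Put

$$M_0=2\min\{(I-P_V)M_*(I-P_V),\ \epsilon^4/2\},$$

where the minimum is applied to each eigenvalue. For a constant $C_\epsilon$,

$$\|M_0\|\le\epsilon^4,\qquad\operatorname{tr}M_0\le C_\epsilon Q\log^2\min\{p,K\}.\tag{4}$$

Given a budget $\mathcal B$, we choose nodes $i_s$ and auxiliary weights $w_s$ for $s=1,\dots,\mathcal B$. The *load* of a cell $J$ is the running sum $\sum_sw_sx_J(i_s)$. When its load first exceeds $1$, the cell is *marked* and receives one of $\lfloor\nu_k\rfloor$ slots reserved for its level. The slot limits all later additions to its load.

At step $s$, node $i$ has a block diagonal matrix $Z_s(i)$. These matrices satisfy $\sum_iZ_s(i)\preceq\Gamma$ for a fixed block diagonal $\Gamma$. The blocks are as follows.

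| Quantity controlled | Block of $Z_s(i)$ | Block of $\Gamma$ |
|---|---|---|
| Total weight of a node | $(1-\epsilon)\frac{\mathcal B}n e_ie_i^T$ | $(1-\epsilon)\frac{\mathcal B}nI_n$ |
| Coarse error | $\epsilon^{-2}M_0^{1/2}e_ie_i^TM_0^{1/2}$ | $\epsilon^{-2}M_0$ |
| Marked cells of level $k\le L$ | diagonal, with $x_J(i)$ in the slot of $J$ and $0$ in free slots | $\mu_kI_{\lfloor\nu_k\rfloor}$ |

The size of a single step is limited through

$$\pi(i)=\frac{\|v_i\|^2}{2r}+\sum_{k=1}^L\frac1{\epsilon\nu_k}\sum_{J\text{ of level }k}x_J(i).$$

By (3), $\sum_i\pi(i)\le1$.

Let $C_s=\sum_{j\le s}w_jv_{i_j}v_{i_j}^T$ and $B_s=\sum_{j\le s}w_jZ_j(i_j)$. Set

$$l_s=-\epsilon+\frac s{(1+3\epsilon)\mathcal B},\qquad u_s=1+\frac{\epsilon s}{\mathcal B},\qquad\Phi_s=\operatorname{tr}(C_s-l_sI)^{-1}.$$

With $F=(C_{s-1}-l_sI)^{-1}$ and $R=(u_sI-B_{s-1})^{-1}$, the scores at step $s$ are

$$\begin{aligned}\operatorname{gain}(i)&=\frac{v_i^TF^2v_i}{\operatorname{tr}F-\Phi_{s-1}}-v_i^TFv_i,\\ \operatorname{cost}(i)&=\operatorname{tr}(RZ_s(i))+\frac{\mathcal B}\epsilon\,\frac{\operatorname{tr}(\Gamma RZ_s(i)R)}{\operatorname{tr}(\Gamma R^2)}+\epsilon\mathcal B\,\pi(i).\end{aligned}\tag{5}$$

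The barriers come from [4]. Separate lower and upper families come from [5], and the dependence on a trace from [8, 10]. The marking of cells, which makes the upper family depend on earlier choices, is the new ingredient.

### 3.4 Query algorithm and signal recovery

**Algorithm 1.**

1. Compute the cells, the envelopes and the subspace $V$.
2. For $s=1,\dots,\mathcal B$:
   - choose $i_s$ with $\operatorname{gain}(i_s)>0$ and $\operatorname{gain}(i_s)\ge\operatorname{cost}(i_s)$;
   - set $w_s=1/\operatorname{gain}(i_s)$;
   - update the loads, and give a slot to each newly marked cell.
3. Add arbitrary nodes to $\{i_1,\dots,i_{\mathcal B}\}$ until it has $\mathcal B$ distinct elements. Query the resulting set $\mathcal S$.

The weights are then discarded. At bandwidth $\omega_t$, the estimate is the ordinary least squares fit $\hat f_t=\operatorname{argmin}_{g\in H_t}\sum_{i\in\mathcal S}(Y_i-g(i))^2$.

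### 3.5 Computational complexity

There are at most $nL$ cells of levels $1,\dots,L$, and $N_L\le\max\{N_1,K\}$. For fixed $\epsilon$, the algorithm thus uses polynomially many inversions and spectral decompositions of matrices of polynomial size.

## 4 Theoretical Analysis

We first give the guarantee for Algorithm 1, and then show that its budget is optimal.

**Theorem 4.1.** *For every $c\in(0,1)$ there are $\epsilon$ and $C$ with the following property. For every graph, every covariate matrix, and every integer $\mathcal B$ with*

$$C\,Q\big(\log^*K+\log^2\min\{p,K\}\big)\le\mathcal B\le n/C,$$

*Algorithm 1 returns a $c$-representative set of $\mathcal B$ nodes. Consequently, for every $t$ and every $f\in H_t$, if $Y=f+\xi$ with uncorrelated centered noise of variance at most $\sigma^2$, then*

$$\mathbf E\|\hat f_t-f\|^2\le\frac{n\sigma^2\dim H_t}{c\,\mathcal B}.$$

This error has the order of the leading noise term in [17, Theorem 4.2]. Here it holds at every bandwidth with one query set, and $c$ can be arbitrarily close to $1$. The theorem concerns fitting at each bandwidth. It does not address choosing the bandwidth from the labels.

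Consider all instances with at most $n$ nodes, at most $p$ covariates, and path dimension at most $Q$. Let $\mathcal B_{\rm inf}$, $\mathcal B_{\rm rep}$ and $\mathcal B_{\rm bal}$ be the worst-case sizes of a smallest informative, $c$-representative and $c$-balanced set.

**Theorem 4.2.** *Fix $c\in(0,1)$. For all $p\ge1$ and $2p\le Q\le n$, with $K=n/Q$,*

$$\mathcal B_{\rm rep}=\Theta\Big(Q\big(\log^*K+\log^2\min\{p,K\}\big)\Big),\qquad\mathcal B_{\rm bal}=\Theta\big(Q\log^2K\big).$$

*Moreover, $\mathcal B_{\rm inf}\le\mathcal B_{\rm rep}$, $\ \mathcal B_{\rm inf}=O(Q\log(pK))$, and $\mathcal B_{\rm inf}=\Omega(p\log^*(n/p))$.*

For a single bandwidth, all three properties cost a constant times the dimension. Theorem 4.2 shows that they separate when all bandwidths are required.

When $p=1$ and $Q=2$, informative and representative sets both cost $\Theta(\log^*n)$, while balanced sets cost $\Theta(\log^2n)$. Hence no method that works by two-sided sparsification can match Algorithm 1.

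When $Q=2p\approx\sqrt n$, informative sets cost $O(Q\log n)$, while representative sets cost $\Theta(Q\log^2n)$. Hence stability is strictly more expensive than identification.

## 5 Extremal Networks

The lower bounds come from three explicit constructions.

A *chain* is a sequence $X_0,\dots,X_N$ of $n_0\times p_0$ matrices such that $X_0$ has rank $p_0$ and the increments $X_0,\ X_1-X_0,\ \dots,\ X_N-X_{N-1}$ have mutually orthogonal ranges. It is *short* if $X_N^TX_N\preceq2X_0^TX_0$. Definition 1 applies to the spaces $\operatorname{Span}(X_t)$. Appendix A.3 turns every chain into a graph with covariates.

A small example is

$$\psi_0=(0,1,1),\qquad\psi_1=(2,0,2),\qquad\psi_2=(4,2,0).\tag{6}$$

Its increments are orthogonal, with squared norms $2$, $6$ and $12$. Each space is a line, yet no single node identifies all three.

**Proposition 5.1.** *For every $m\ge0$ there is a short one-column chain on $n_m$ nodes, with $\log^*n_m\le m+4$, in which any $m$ nodes are common zeros of some member.*

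The construction combines (6) with the rearranged Haar system of Olevskii and Ul'yanov [14]. It also yields unweighted regular graphs, with one covariate and path dimension at most $2$, on which every informative set has at least $\log^*n-O(1)$ nodes.

**Proposition 5.2.** *For every $N\ge2$ there is a short one-column chain on $2N$ nodes for which every $c$-balanced set has $\Omega(\log^2N)$ nodes.*

This is a direct use of the Hilbert-matrix example for the sharpness of the Rademacher–Menshov inequality [14].

**Proposition 5.3.** *Fix $c\in(0,1)$. For every even $N\ge2$ there is a short chain with $p_0=\Theta(N^3)$ columns on $O(Np_0)$ nodes for which every $c$-representative set has $\Omega(p_0\log^2N)$ nodes.*

Here the peaks of the previous example let a small perturbation cancel a signal on the queried nodes. Quadratic phases, as in the construction of mutually unbiased bases [16], keep the other queries from detecting the perturbation.

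## 6 Conclusion

We have determined the worst-case number of labels that makes one query set representative, or balanced, at all bandwidths. For identification alone, the order is $\log^*n$ when $p$ and $Q\ge2p$ are fixed. Its exact dependence on $p$ and $Q$ remains open. The constants in Algorithm 1 are large, and we make no claim about its practical performance.

## References

1. B. Adcock, J. M. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. arXiv:2306.00945.
2. A. Anis, A. Gadde, A. Ortega. Efficient sampling set selection for bandlimited graph signals using graph spectral proxies. arXiv:1510.00297.
3. F. Bartel, M. Schäfer, T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.*, 2023.
4. J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. arXiv:0808.0163.
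5. C. Boutsidis, P. Drineas, M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.
6. C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. *SODA*, 2015.
7. X. Chen, E. Price. Active regression via linear-sample sparsification. arXiv:1711.10051.
8. A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.
9. M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.
10. M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. arXiv:1507.02268.
11. F. Dai, E. Kosov, V. Temlyakov. A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459.
12. F. Dai, V. Temlyakov. Universal sampling discretization. arXiv:2107.11476.
13. S.-J. Huang, Y. Li, Y. Sun, Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. arXiv:2405.14121.
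14. B. S. Kashin, A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.
15. V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
16. W. K. Wootters, B. D. Fields. Optimal state-determination by mutually unbiased measurements. *Ann. Physics*, 1989.
17. Y. Wu, Y. Yuan. Robust offline active learning on graphs. arXiv:2408.07941.

## Appendix A: Proofs

For $M\succeq0$, the relation $gg^T\preceq M$ means that $g=M^{1/2}z$ with $\|z\|\le1$. Equivalently, $g$ lies in the range of $M$ and $g^TM^+g\le1$. Since $1/\min\{\lambda,\eta\}\le1/\lambda+1/\eta$,

$$gg^T\preceq M\ \text{ and }\ \|g\|^2\le\eta\quad\Longrightarrow\quad gg^T\preceq2\min\{M,\eta\}.\tag{7}$$

### A.1 Proof of Theorem 3.1

(i) Put $E_t=(I-P_a)\Pi_t$, so that $E_a=0$. Start from $V=0$ and run through $t=a+1,\dots,b$. As long as $\|(I-P_V)E_t\|^2>\eta$, add a top left singular vector of $(I-P_V)E_t$ to $V$. Each addition keeps $V$ inside the range of $P_t$. It also lowers $\varphi=\|(I-P_V)E_t\|_F^2$ by more than $\eta$.

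When we pass from $t-1$ to $t$, the space $V$ lies in the range of $P_{t-1}$. Using $P_{t-1}H_t=H_{t-1}$, we get

$$(I-P_V)E_t=(I-P_V)E_{t-1}\,P_{t-1}\Pi_t+(P_t-P_{t-1})\Pi_t .$$

The two terms have orthogonal ranges, and $P_{t-1}\Pi_t$ is a contraction. So $\varphi$ rises by at most $\tau_t$. As $\varphi$ starts at $0$ and stays nonnegative, there are at most $\theta/\eta$ additions. Enlarging $V$ never increases a distance, so the final $V$ works for every $t$.

(ii) Let $h=\lceil\log(d/\theta)\rceil$, $V_0=0$ and $V_h=\operatorname{Span}\mathcal G$. For $0<j<h$, take $V_j$ from (i) with $\eta=2^{-j}$. Let $R_j$ project onto the orthogonal complement of $V_0+\dots+V_{j-1}$ in $V_0+\dots+V_j$. Its rank is at most $\theta2^j$.

Every $g\in\mathcal G$ satisfies $g=\sum_{j=1}^hR_jg$ and $\|R_jg\|^2\le\operatorname{dist}(g,V_{j-1})^2\le2^{1-j}$. Hence $M'=h\sum_j2^{1-j}R_j$ satisfies $gg^T\preceq M'$ and $\operatorname{tr}M'\le2\theta h^2$. By (7), we may take $M=2\min\{M',1\}$. ∎

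### A.2 Proof of Theorem 4.1

Choose $\epsilon\le1/20$ with $(1-10\epsilon)^2\frac{1-\epsilon}{1+\epsilon}\ge c$. By (2),

$$\operatorname{tr}\Gamma\le(1-\epsilon)\mathcal B+\epsilon^{-2}\operatorname{tr}M_0+Q.$$

For $C$ large enough, (2), (4) and the assumption on $\mathcal B$ therefore give

$$\|\Gamma\|\le\epsilon^2,\qquad\operatorname{tr}\Gamma\le\mathcal B,\qquad\mathcal B\ge2rL/\epsilon^2 .$$

**Lemma A.1.** *Every step of Algorithm 1 can be carried out, and*

$$C_{\mathcal B}\succeq(1-4\epsilon)I,\qquad B_{\mathcal B}\preceq(1+\epsilon)I,\qquad w_s\pi(i_s)\le\frac1{\epsilon\mathcal B}\ \text{ for all }s.$$

*Proof.* Put $\Psi_s=\operatorname{tr}\big(\Gamma(u_sI-B_s)^{-1}\big)$. We maintain

$$C_s\succ l_sI,\qquad B_s\prec u_sI,\qquad\Phi_s\le\epsilon\mathcal B,\qquad\Psi_s\le\mathcal B .$$

These hold at $s=0$, where $\Phi_0=r/\epsilon$ and $\Psi_0=\operatorname{tr}\Gamma$. Assume they hold at $s-1$.

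For the lower barrier we use Lemma 3.4 and Claim 3.6 of [4]. Put $\delta=l_s-l_{s-1}$. Given $\sum_iv_iv_i^T=I$, $C_{s-1}\succ l_{s-1}I$ and $\Phi_{s-1}<1/\delta$, they state that:

- $\sum_i\operatorname{gain}(i)\ge1/\delta-\Phi_{s-1}$;
- any choice with $0<1/w_s\le\operatorname{gain}(i_s)$ gives $C_s\succ l_sI$ and $\Phi_s\le\Phi_{s-1}$.

Thus $\sum_i\operatorname{gain}(i)\ge(1+2\epsilon)\mathcal B$. On the other hand, $\sum_iZ_s(i)\preceq\Gamma$ gives

$$\sum_i\operatorname{cost}(i)\le\operatorname{tr}(R\Gamma)+\frac{\mathcal B}\epsilon\|\Gamma\|+\epsilon\mathcal B\le(1+2\epsilon)\mathcal B .$$

Costs are nonnegative, so an admissible $i_s$ exists. The inequality $1/w_s\ge\operatorname{cost}(i_s)$ gives the bound on $w_s\pi(i_s)$.

For the upper barrier, let $Z=Z_s(i_s)$. If $Z\ne0$, then $\operatorname{tr}(\Gamma RZR)\ge\operatorname{tr}(ZRZR)>0$. So $W=w_sR^{1/2}ZR^{1/2}$ has trace less than $1$, and $B_s\prec u_sI$. From $(I-W)^{-1}\preceq I+W/(1-\operatorname{tr}W)$ and (5), we obtain

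$$\Psi_s\le\operatorname{tr}(\Gamma R)+\frac{\operatorname{tr}(\Gamma RZR)}{1/w_s-\operatorname{tr}(RZ)}\le\operatorname{tr}(\Gamma R)+\frac\epsilon{\mathcal B}\operatorname{tr}(\Gamma R^2)\le\Psi_{s-1}.$$

The last step uses $(u_{s-1}I-B_{s-1})^{-1}\succeq R+(\epsilon/\mathcal B)R^2$. The case $Z=0$ is immediate.

Finally, the bound on $w_s\pi(i_s)$ shows that each step adds at most $\nu_k/\mathcal B$ to the total load of level $k$. This total never exceeds $\nu_k$. At most $\lfloor\nu_k\rfloor$ cells of level $k$ are therefore marked, and the slots suffice. ∎

Now fix $t$ and a unit vector $f\in H_t$. Let $J_k$ be the level-$k$ cell containing $t$, let $t_k$ be its first index, and put $f_k=P_{t_k}f\in H_{t_k}$. Since $f_{L+1}=f$,

$$f=g+g_0+\sum_{k=1}^Lg_k,\qquad g=P_Vf_1,\quad g_0=f_1-g,\quad g_k=f_{k+1}-f_k .$$

By construction $g_kg_k^T\preceq M_{J_k}$. This gives $g_k(i)^2\le x_{J_k}(i)/b_k$ and $\|g_k\|^2\le1/b_k$. Also $\|g_0\|^2\le\epsilon^4/2$, so (7) gives $g_0g_0^T\preceq M_0$. By (2), $\|g\|\ge1-2\epsilon$.

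Discard the steps at which one of $J_1,\dots,J_L$ was marked. There are at most $L$ of them. As in the small-ball method [15], dropping terms is harmless because we need only a lower bound. Define the seminorm $\|y\|_*^2=\sum_{s\text{ kept}}w_sy(i_s)^2$. We estimate the three parts of $f$.

*Main part.* Each step has $w_s\|v_{i_s}\|^2\le2r/(\epsilon\mathcal B)\le\epsilon/L$. Lemma A.1 then gives $\|g\|_*^2\ge(1-5\epsilon)\|g\|^2$.

*Coarse error.* The second block of $B_{\mathcal B}\preceq(1+\epsilon)I$ gives $\|g_0\|_*^2\le\epsilon^2(1+\epsilon)$.

*Fine errors.* The load of $J_k$ is at most $1$ before its marking step, or throughout if it is never marked. After that step, its slot limits the additional load to $1+\epsilon$. Hence $\|g_k\|_*^2\le3/b_k$, and $\sum_k\|g_k\|_*\le\epsilon$ by (2).

It follows that

$$\|f\|_*\ge(1-5\epsilon)(1-2\epsilon)-3\epsilon\ge1-10\epsilon.$$

By the first block of $B_{\mathcal B}$, every node has total weight at most $\frac{1+\epsilon}{1-\epsilon}\cdot\frac n{\mathcal B}$. Therefore $\sum_{i\in\mathcal S}f(i)^2\ge c\mathcal B/n$, and $\mathcal S$ is $c$-representative.

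For an orthonormal basis $\tilde X$ of $H_t$, the least squares error is at most $\sigma^2\operatorname{tr}(\tilde X_{\mathcal S}^T\tilde X_{\mathcal S})^{-1}$. This gives the second claim. ∎

### A.3 Proof of Theorem 4.2

**Upper bounds.** The full node set has all three properties, and the claimed bounds increase with $n$. We may therefore assume that the instance has exactly $n\ge Q$ nodes.

Theorem 4.1 bounds $\mathcal B_{\rm rep}$. If its range contains no integer, the full node set is already small enough. Representative sets are informative, so $\mathcal B_{\rm inf}\le\mathcal B_{\rm rep}$.

For $\mathcal B_{\rm bal}$ we use the following result from [10, Section 4]. For every matrix $E$, $k\ge1$ and $0<\delta<1/2$, there is a diagonal $W\succeq0$ with $O(k/\delta^2)$ nonzero entries such that

$$\|E^TWE-E^TE\|\le\delta(\|E\|^2+\|E\|_F^2/k).$$

Take the envelope $M$ for $a=0$, $\mathcal T=[T]$, $\theta=Q$ and $d=n$. Put $E=M^{1/2}$ and $k=\operatorname{tr}M\le16Q\log^2K$. Then $|f^TWf-1|\le3\delta$ for every unit $f\in\mathcal H$. Choosing $\delta$ small and rescaling $W$ gives a $c$-balanced set.

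For $\mathcal B_{\rm inf}$, take $V$ from Theorem 3.1(i) for the same family, with $\eta=1/2$. Draw node $i$ with probability $(P_V)_{ii}/\dim V$. Let $U\subset H_t$ be a subspace, and let $D$ be the coordinate projection onto its support. Then

$$\operatorname{tr}(DP_V)\ge\operatorname{tr}(P_UP_V)\ge\tfrac12\dim U.$$

So the random node lies in the support of $U$ with probability at least $\dim U/(4Q)$. Put $\Delta(\mathcal S)=\sum_t\dim\{f\in H_t:f|_{\mathcal S}=0\}$. It follows that some node lowers $\Delta$ by at least $\Delta/(4Q)$. Initially $\Delta\le pn$, so $\Delta\le Q$ after $\lceil4Q\ln(pK)\rceil$ greedy steps. At most $Q$ more steps give $\Delta=0$.

**From chains to graphs.** Take a chain on $n_0$ nodes and numbers $1>\lambda_0>\dots>\lambda_N>0$. Let the symmetric matrix $M$ act as $\lambda_t$ on the range of the $t$-th increment, and as $0$ on the orthogonal complement of these ranges.

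Use the nodes $(i,s,h)\in[n_0]\times\{\pm1\}\times\{0,1\}$. Join $(i,s,0)$ to $(j,s',1)$ with weight $1+ss'M_{ij}>0$. This graph is connected, and all degrees equal $2n_0$.

For $u\in\mathbb R^{n_0}$, define its lift by $\hat u(i,s,h)=s\,u(i)$. Then $\mathcal L\hat u$ is the lift of $(I-M/n_0)u$. With the lift of $X_N$ as covariate matrix, the nonzero spaces $H_t$ are exactly the lifts of the spaces of the chain.

An informative, $c$-representative or $c$-balanced set in the graph projects to a subset of $[n_0]$ that is no larger. For the chain, this subset is respectively informative, $(c/4)$-representative or $c$-balanced.

**Repeating a chain.** Suppose a short chain with $p_0$ columns needs $\beta$ nodes for a $c'$-representative set, or for a $c'$-balanced set. Take $m$ disjoint copies of its nodes and a number $\Lambda\ge1$. Let $X_{j,t}$ stack the $m$ blocks

$$\Lambda X_N,\ \dots,\ \Lambda^{j-1}X_N,\ \Lambda^jX_t,\ 0,\ \dots,\ 0 .$$

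In lexicographic order these matrices form a chain with $p_0$ columns. Step $(j,0)$ contributes at most $p_0$ to the path dimension. By (1), the other steps with the same $j$ contribute at most $p_0\ln2$. The path dimension is thus at most $2p_0m$.

We claim that for large $\Lambda$ this chain needs $m\beta$ nodes. Otherwise, one set $\mathcal S$ with fewer than $m\beta$ nodes works along a sequence $\Lambda\to\infty$. Choose the copy $j$ containing the fewest nodes of $\mathcal S$, and call this part $\mathcal S_j$. The matrices $\Lambda^{-j}X_{j,t}$ converge to $X_t$ placed in copy $j$.

In the representative case, the limiting inequality and $|\mathcal S_j|\le|\mathcal S|/m$ show that $\mathcal S_j$ is $c'$-representative for the original chain. In the balanced case, the upper inequality bounds the weight of every node at which the chain is not identically zero, uniformly in $\Lambda$. The other weights are irrelevant. A convergent subsequence of weights then shows that $\mathcal S_j$ is $c'$-balanced. Both conclusions contradict $|\mathcal S_j|<\beta$.

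**Lower bounds.** Repeating the one-node chain $\lfloor Q/4\rfloor$ times gives $\mathcal B_{\rm rep},\mathcal B_{\rm bal}=\Omega(Q)$; for $Q<4$ this bound is trivial. This settles each term whose logarithmic factor is bounded.

Otherwise, take a short chain with $p_0\le p$ and $n_0\le Kp_0/2$ that needs $\beta$ nodes for the parameter $c'=c/4$. Repeat it $m=\lfloor Q/(2p_0)\rfloor\ge Q/(4p_0)$ times and pass to the graph. The graph has $4mn_0\le n$ nodes and path dimension at most $Q$. It needs at least $Q\beta/(4p_0)$ queries. We apply this three times:

- Proposition 5.1 gives $\mathcal B_{\rm rep}=\Omega(Q\log^*K)$.
- Proposition 5.2, with $N=\lfloor K/4\rfloor$, gives $\mathcal B_{\rm bal}=\Omega(Q\log^2K)$.
- Proposition 5.3, with $N$ a small constant times $\min\{p,K\}^{1/3}$, gives $\mathcal B_{\rm rep}=\Omega(Q\log^2\min\{p,K\})$.

For $\mathcal B_{\rm inf}$, take the block diagonal sum of $p$ copies of the chain in Proposition 5.1, each on at most $n/(4p)$ nodes. This chain is short, so its path dimension is at most $2p\le Q$. An informative set must be informative in every copy, which gives $\Omega(p\log^*(n/p))$. If $n<4p$, use $\lfloor p/2\rfloor$ one-node chains instead; the case $p=1$ is then trivial. ∎

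### A.4 Proof of Proposition 5.1

**Lemma A.2.** *For every integer $k\ge1$ there is a one-column chain $\phi_0,\dots,\phi_N$ on $3\cdot16^k$ nodes, with $N=16^k+1$ and $\|\phi_N\|^2\le(1+13/k)\|\phi_0\|^2$, in which every node is a zero of some member.*

*Proof.* The nodes are the pairs $(x,y)\in\{0,1\}^{4k}\times\{0,1,2\}$. Identify $x$ with a dyadic subinterval of $[0,1]$ of length $16^{-k}$, and let $|x|$ be its number of ones.

For each longer dyadic interval $D$, let $\chi_D$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Order these $16^k-1$ functions by the midpoint of $D$. At a fixed $x$, all terms equal to $-1$ precede all terms equal to $1$. The partial sums at $x$ therefore take each of the values $0,-1,\dots,-|x|$.

Let $E=\{x:|x|<k\}$. By Chebyshev's inequality, $E$ has density at most $1/k$. With the vectors (6), put

$$\phi_s=k\,\mathbf 1\otimes\psi_0+k\,\mathbf 1_E\otimes(\psi_s-\psi_0),\qquad s=0,1,2 .$$

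Then add the vectors $\chi_D\otimes\psi_0$ one at a time, in the order above. All increments are mutually orthogonal. The squared norm grows by a factor of at most $1+9/k+4k/k^2$.

If $x\in E$, then $\phi_y(x,y)=k\psi_y(y)=0$. If $x\notin E$, the value at $(x,y)$ vanishes when the partial sum reaches $-k$. ∎

We prove the proposition by induction on $m$, keeping the number of members at most $n_m$. For $m=0$, take one node and the single vector $(1)$. Note that nonzero vectors form a one-column chain exactly when $\langle f,f'\rangle=\|f\|^2$ whenever $f$ precedes $f'$.

Let $f_1,\dots,f_T$ be the chain for $m$. Apply Lemma A.2 with $k=13\cdot2^{m+2}T$. On the nodes $(x,y_1,\dots,y_T)$, define

$$F_{t,s}=f_t\otimes\phi_N^{\otimes(t-1)}\otimes\phi_s\otimes\phi_0^{\otimes(T-t)},\qquad1\le t\le T,\quad0\le s\le N.$$

In lexicographic order, each tensor factor only moves forward along its own chain. Inner products multiply, so the $F_{t,s}$ form a chain.

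The ratio of the last to the first squared norm is multiplied by at most $(1+13/k)^T\le\exp(2^{-m-2})$. Over all $m$, it stays below $e^{1/2}<2$. So the chain is short.

Given $m+1$ nodes, choose $t$ so that $f_t$ vanishes at the $x$-coordinates of the first $m$. Then choose $s$ so that $\phi_s$ vanishes at the $y_t$-coordinate of the last. The vector $F_{t,s}$ vanishes at all $m+1$ nodes.

The new chain has $T(N+1)\le n_{m+1}=n_m(3\cdot16^k)^T$ members. Since $T\le n_m$ and $2^m\le n_m$, we have $\log_2n_{m+1}\le211n_m^3$. The numbers $z_m=700n_m^3$ therefore satisfy $z_{m+1}\le2^{z_m}$, and $\log^*n_m\le m+\log^*700=m+4$. ∎

*Unweighted graphs.* The vectors above have integer entries of absolute value at most $n_m$. In the graph construction of A.3, let the $\lambda_t$ be consecutive decreasing positive integers times the product of the nonzero squared norms of the increments. Then $M$ is an integer matrix.

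Put $W=2+\max|M_{ij}|$. Replace each node by $2W$ copies, and each edge by a connected $(W+ss'M_{ij})$-regular bipartite graph. The result is a connected simple regular graph. Lifts that are constant on the copies still satisfy $A\hat u=2\widehat{Mu}$. The graph has $2^{\operatorname{poly}(n_m)}$ nodes, which changes $\log^*$ only by an additive constant.

### A.5 Proof of Proposition 5.2

For $x,j\in[N]$ and $0\le t\le N$, put

$$u_j(x)=\frac1{N\sin\big(\pi(x-j+\frac12)/N\big)},\qquad h_t=\sum_{j\le t}u_j .$$

The $u_j$ are orthonormal. To see this, let $\zeta_a=N^{-1/2}(e^{2\pi\mathrm ika/N})_k$, where $k$ runs from $-\frac{N-1}2$ to $\frac{N-1}2$ in unit steps. Both $(\zeta_j)_{j\in[N]}$ and $(\zeta_{x+1/2})_{x\in[N]}$ are orthonormal bases, and $\langle\zeta_{x+1/2},\zeta_j\rangle=(-1)^{x-j}u_j(x)$.

From $0<\sin z\le z$ on $(0,\pi)$, we get

$$h_x(x)\ge\tfrac1\pi\ln(2x+1),\qquad h_x(x)-h_N(x)\ge\tfrac1\pi\ln\big(2(N-x)+1\big).\tag{8}$$

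On $[N]\times\{\pm1\}$, let $f_t(x,s)=1+s\,h_t(x)$. These vectors form a short chain, with $\|f_t\|^2=2N+2t$.

By (8), $\max_t|h_t(x)|\ge\frac1{2\pi}\ln N$ for every $x$. Hence $\max_t|f_t(i)|\ge\frac1{4\pi}\ln N$ at every node $i$. The upper inequality in Definition 1 now bounds each weight by $64\pi^2N/\ln^2N$. The lower inequality for $f_0$ requires total weight at least $2cN$. Thus $|\mathcal S|\ge c\ln^2N/(32\pi^2)$. ∎

### A.6 Proof of Proposition 5.3

We build a complex chain. Separating real and imaginary parts gives a real short chain with twice as many nodes and columns. A $c$-representative set of the real chain projects to a $c'$-representative set of the complex one, where $c'=c/2$. Fix $k=\lceil1920/c'\rceil$.

**Layers.** On $\{0,\dots,N\}$, let $\bar g_t=(\sqrt N,h_t)$, with $h_t$ as in A.5. This is a short chain. Put

$$\rho_j=\Big\lceil\frac1N\sum_{t=1}^N\bar g_t(j)^2\Big\rceil\ge1,\qquad\text{so that}\qquad\sum_j\rho_j\le4N.$$

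Replace coordinate $j$ by a class $\mathcal C_j$ of $k\rho_j$ *layers*, and set $g_t(x)=\bar g_t(j)/\sqrt{k\rho_j}$ for $x\in\mathcal C_j$. This preserves inner products. The number $R$ of layers lies between $kN$ and $4kN$, and

$$\frac1N\sum_{t=1}^Ng_t(x)^2\le\frac1k\quad\text{for every layer }x.\tag{9}$$

For $x\in\mathcal C_j$, let $a_x=e_x-\mathbf 1_{\mathcal C_j\setminus\{x\}}/(|\mathcal C_j|-1)$. This vector is orthogonal to every $g_t$.

**Quadratic phases.** Choose a prime $q\in[R,2R]$, and label the layers by distinct elements of $\mathbb F_q$. Write $\mathrm e(z)=e^{2\pi\mathrm iz/q}$. Let $O_x$ be the Fourier multiplier on $\mathbb F_q^3$ with symbol $\xi\mapsto\mathrm e(x\,\xi\cdot\xi)$. These operators are unitary, and $O_xO_y=O_{x+y}$.

For $x\ne0$, completing the square shows that the kernel of $O_x$ is a constant times $\mathrm e\big(-(b'-b)\cdot(b'-b)/(4x)\big)$. Suppose $\phi$ is supported on a line $\ell=\mathbb F_qz$. Then $|O_x\phi(b')|$ depends only on $b'\cdot z$. Consequently, for $x\neq0$ and every $E\subset\mathbb F_q^3$,

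$$\sum_{b\in E}|O_x\phi(b)|^2\le D(E,\ell)\|\phi\|^2,\qquad D(E,\ell)=q^{-2}\max_\alpha\big|\{b\in E:b\cdot z=\alpha\}\big|.\tag{10}$$

Let $\ell$ be uniform among the $q^2+q+1$ lines through the origin. Two distinct points have the same value of $b\cdot z$ with probability at most $1/q$. So the squared deviations of the $q$ counts in (10) from $|E|/q$ have expected sum at most $|E|$. This gives

$$\mathbf E\,D(E,\ell)\le\frac{|E|/q+\sqrt{|E|}}{q^2}\le\frac{2|E|+q^2}{q^3}.\tag{11}$$

**The chain.** The nodes are the $Rq^3$ pairs $(x,b)$, where $x$ is a layer and $b\in\mathbb F_q^3$. Define $(a\boxtimes\phi)(x,b)=a(x)\,O_x\phi(b)$. This is a unitary image of $a\otimes\phi$.

Let $\mathcal A$ be spanned by the vectors $a_x\boxtimes O_{-x}\mathbf 1_\ell$, over all layers $x$ and all lines $\ell$ through the origin. The columns of $X_t$ are a fixed basis of $\mathcal A$ together with the vectors $g_t\boxtimes e_b$, $b\in\mathbb F_q^3$. This is a short chain with between $q^3$ and $3q^3$ columns.

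**The test signal.** Let $\mathcal S$ be $c'$-representative, and let $\mathcal S_x\subset\mathbb F_q^3$ be its part in layer $x$. Write $|\mathcal S|=mRq^2$. Since $\mathcal S$ is informative, $|\mathcal S|\ge q^3$, and so $m\ge1$.

Choose $t$ uniformly from $\{N/2+1,\dots,N\}$, then $x$ uniformly from $\mathcal C_t$. Independently choose a uniform line $\ell$, and put $D_y=D(\mathcal S_y,\ell)$. By (11), $\mathbf E\sum_yD_y\le3mR/q$. We need four estimates.

1. For fixed $y$, we have $\mathbf E\big[a_x(y)^2\mathbf 1_{x\ne y}\big]\le\frac2N\cdot\frac4{k^2}$. So $\Sigma_1=q\sum_{y\ne x}a_x(y)^2D_y$ has mean at most $96m/k$.
2. By (9), $\Sigma_2=\sum_yg_t(y)^2D_y$ has mean at most $6m/k$.
3. The mean of $\rho_t$ is at most $8$.
4. Each layer is chosen with probability at most $2/(kN)\le8/R$. So $\mathbf E|\ell\cap\mathcal S_x|\le1+\mathbf E|\mathcal S_x|/q^2\le9m$.

By Markov's inequality, some outcome has all four quantities at most five times these bounds. Fix this outcome. By (8), $g_t(x)^2\ge\ln^2N/(40\pi^2k)$. Consider

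$$f=a_x\boxtimes O_{-x}\mathbf 1_\ell-\frac1{g_t(x)}\,g_t\boxtimes O_{-x}\mathbf 1_{\ell\cap\mathcal S_x}\ \in\ \operatorname{Span}(X_t).$$

The two terms are orthogonal, so $\|f\|^2\ge q$. On layer $x$, the signal equals $\mathbf 1_\ell-\mathbf 1_{\ell\cap\mathcal S_x}$, which vanishes on $\mathcal S_x$. On every other layer, (10) applies. Representativeness therefore gives

$$c'm\le\sum_{i\in\mathcal S}|f(i)|^2\le2\Sigma_1+\frac{2\Sigma_2\,|\ell\cap\mathcal S_x|}{g_t(x)^2}\le\frac{960\,m}k+\frac{108000\,\pi^2m^2}{\ln^2N}.$$

The first term on the right is at most $c'm/2$. Hence $m=\Omega(\log^2N)$, and $|\mathcal S|\ge mq^3/2=\Omega(p_0\log^2N)$. Since $q=\Theta(N)$, the chain has the stated size. ∎
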